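# Exact Fully Adaptive Accounting of Differential Privacy via Random Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dominating pairs and their characteristic functions ($\phi$-functions) give lossless privacy accounting when the privacy parameters are fixed in advance. If the analyst chooses the parameters along the way, the same accounting is invalid. We show that exactness can be restored by charging each query a *random* price that does not depend on the data. For pure DP, Laplace, logistic and Gaussian queries, the Laplace transform of the price is the *reciprocal* of the $\phi$-function. The resulting filter satisfies $\mu$-Gaussian DP against every analyst. If the queries attain their declared guarantees, then answering just the first refused query would make the transcript at least as revealing as the Gaussian mechanism, at every $(\epsilon,\delta)$. Fully adaptive composition is thus *exactly Gaussian up to one query*, with no limit or error term. On a repeated query, no valid filter gains even one answer over ours in expectation, and our prices are the only ones of least mean. For arbitrary mechanisms, we give a second price list under which privacy profiles compose by pointwise addition.

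## 1 Introduction

Deployments of differential privacy (DP) run many mechanisms on the same data, and any slack in the accounting is paid for with extra noise. Zhu, Dong and Wang (2022) showed how to remove this slack for a fixed schedule of mechanisms. One assigns a dominating pair to each mechanism, multiplies the $\phi$-functions, and inverts the product.

Many systems have no fixed schedule, because the analyst decides how much to spend after seeing earlier answers. A *privacy filter* (Rogers et al., 2016) must then decide when to stop. The natural filter stops when the product of the declared pairs would exceed the budget. Regehr et al. (2026) and Tran et al. (2026) proved that this filter is invalid, and the former show that it fails even for pure DP queries. Table 1 lists the main options.

| Filter | Guarantee | Limitation |
|---|---|---|
| Natural | none in general | invalid |
| Rényi (Feldman and Zrnic, 2021) | Rényi DP | lossy conversion to $(\epsilon,\delta)$ |
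| GDP (Smith and Thakurta, 2022; Koskela et al., 2023) | $\mu$-GDP | overcharges small pure DP queries by $\pi/2$ |
| GDP residue (Regehr et al., 2026) | $\mu$-GDP | optimality is asymptotic, and among deterministic rules |

*Table 1: Existing filters. GDP stands for Gaussian DP (Dong et al., 2022).*

All of these filters are deterministic. We leave the mechanisms unchanged and let the accountant toss coins. Our contributions are as follows.

1. We prove an exact, fully adaptive counterpart of the privacy central limit theorem (Corollary 6). Charge an $\epsilon$-DP query $4\epsilon^2$ times a Pólya–Gamma variable $\mathrm{PG}(1,\epsilon)$, and stop when the total exceeds $\mu^2$. In the order of domination,
$$\text{answered queries}\ \preceq\ \mu\text{-GDP}\ \preceq\ \text{answered queries and the refused one}.$$
The left side always holds. The right side holds for every adaptive strategy that exhausts the budget with queries attaining their guarantees.
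2. We show that the filter is optimal up to one query among all filters, randomized or not (Theorem 7).
3. We show that the $\phi$-function determines the price. The mean of any valid price is at least the symmetrized KL divergence, and only the reciprocal of the $\phi$-function can attain this (Theorem 8).
4. We give *every* mechanism a price in a function-valued budget: its privacy profile times an exponential variable. This yields a valid filter, with an attained guarantee, for subsampled and heavy-tailed mechanisms too (Theorem 9).

**Related work:** The closest work is that of Regehr et al. (2026). Our validity condition is a randomized form of their residue condition, and Theorem 4(i) is the corresponding form of their validity theorem. The explicit prices and the matching lower bound are new to our knowledge. Whitehouse et al. (2023) match advanced composition under full adaptivity. Taylor et al. (2026) study filters that use realized privacy losses, whereas ours use only declared pairs. Chen et al. (2026) and Ganev et al. (2026) give sharp deterministic conversions to GDP. Random numbers of repetitions appear, for a different purpose, in private selection (Liu and Talwar, 2019; Papernot and Steinke, 2022).

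Several ingredients are classical. The duration of a symmetric ruin problem is independent of its winner (Samuels, 1975). De Meyer et al. (2002) study Brownian stopping times that are independent of the stopped position. Our pure DP price is such a time, and our logistic price is related to Pitman's (1975) theorem. Reciprocals of characteristic functions are the subject of van Dantzig's problem (Lukacs, 1968). Poissonized experiments go back to Le Cam (1986), and Pandey et al. (2025) study infinitely divisible pairs in DP.

## 2 Notations and preliminary

**Pairs and domination.** A *pair* $A=(P,Q)$ consists of two distributions, with densities $p,q$. Its hockey-stick divergence and its *excess profile* are
$$H_\alpha(A)=\int(p-\alpha q)_+,\qquad e_A(\alpha)=H_\alpha(A)-(1-\alpha)_+\qquad(\alpha\ge0).$$

**Definition 1** (Zhu et al., 2022). We write $A\preceq B$ if $H_\alpha(A)\le H_\alpha(B)$ for all $\alpha\ge0$, and $A\equiv B$ if equality holds for all $\alpha$. A pair $A$ *dominates* a mechanism $\mathcal M$ if $(\mathcal M(D),\mathcal M(D'))\preceq A$ for all neighbors $D\simeq D'$.

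Post-processing can only lower a pair in this order. We write $A\otimes B$ for the product pair. The *trivial* pair has $P=Q$ and lies below every pair. Randomized response $\mathrm{RR}_\epsilon$ dominates every $\epsilon$-DP mechanism (Kairouz et al., 2015). We put $G_b=(\mathcal N(\sqrt b,1),\mathcal N(0,1))$, so that $\mu$-GDP means domination by $G_{\mu^2}$.

A *public mixture* draws a label $\omega$ whose law is the same under both hypotheses, and outputs $\omega$ with a sample from $A_\omega$. Its hockey-stick divergence is $\mathbb E H_\alpha(A_\omega)$. All spaces are standard Borel and all strategies are measurable.

**Lemma 2** (after Zhu et al., 2022, Theorem 10). Consider a two-stage experiment whose first stage has pair $A'$ and whose second stage, given the first output $o$, has pair $C_o$. If $A'\preceq A$ and $C_o\preceq B$ for all $o$, then the joint pair is $\preceq A\otimes B$. The same holds with $\succeq$ throughout. Moreover, the distance $d(A,B)=\sup_\alpha|H_\alpha(A)-H_\alpha(B)|$ satisfies $d(C\otimes A,C\otimes B)\le d(A,B)$.

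**The $\phi$-function.** Let $m_A$ be the image of the measure $\sqrt{pq}$ under the privacy loss $\log(p/q)$. Throughout, we use the linked variables
$$z=\tfrac12+y,\qquad s=\tfrac12z(z-1)=\tfrac12\big(y^2-\tfrac14\big).$$
Define
$$h_A(z)=\int p^zq^{1-z}=\int e^{yu}\,m_A(du),\qquad 0<\operatorname{Re}z<1,$$
and use the last integral for other $z$ when it converges. For finite privacy losses, the $\phi$-function of Zhu et al. is $h_A(1+it)$. The function $h_A$ is multiplicative under $\otimes$, and $h_{G_b}=e^{bs}$. It determines $m_A$, and hence determines $A$ up to $\equiv$. We call $A$ *symmetric* if $m_A$ is even.

Let $\kappa(A)=\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)$, so that $\kappa(G_b)=b$. Integrating the identity $e_A(\alpha)=\min(1,\alpha)-\int\min(p,\alpha q)$ gives the first formula below. Its limits as $z\to0$ and $z\to1$ give the second:
$$1-h_A(z)=z(1-z)\int_0^\infty e_A(\alpha)\alpha^{z-2}d\alpha,\qquad \kappa(A)=\int_0^\infty e_A(\alpha)(\alpha^{-1}+\alpha^{-2})\,d\alpha.\tag{1}$$

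## 3 Motivation

**The limits of deterministic charges.** A lossless filter would remove a query $A$ from the budget $G_b$ and keep the remainder. That remainder would have transform $e^{bs}/h_A$. For randomized response, $h_A$ has zeros on the line $\operatorname{Re}z=1/2$, so the quotient has poles and belongs to no pair. Also, a fixed number of pure DP queries has bounded privacy loss, so it never reaches the tail of a Gaussian budget.

**An example with a coin.** Suppose the budget is $\mathrm{RR}_{\epsilon_0}^{\otimes k}$, the optimal composition bound of Kairouz et al. (2015). View it as the first $k$ steps of a $\pm1$ walk $S$. The odds of an upward step are $e^{\epsilon_0}$ under $P$ and $e^{-\epsilon_0}$ under $Q$, so the privacy loss at time $t$ is $\epsilon_0S_t$.

To pay for an $n\epsilon_0$-DP query, let $\tau$ be the first time that $|S|=n$. Negating the path exchanges $P$ and $Q$ and preserves $\tau$. Hence $\tau$ has the same law under both hypotheses. Given $\tau$, the stopped path has privacy loss $\pm n\epsilon_0$, so its pair is equivalent to $\mathrm{RR}_{n\epsilon_0}$. The later steps are independent of it. Now compare two experiments with the budget.

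- Report $\tau$ and the first $k$ steps if $\tau\le k$, and report only "refused" otherwise. This is a function of the first $k$ steps. Given $\tau\le k$, its pair is $\mathrm{RR}_{n\epsilon_0}\otimes\mathrm{RR}_{\epsilon_0}^{\otimes(k-\tau)}$.
- Report the first $\max(k,\tau)$ steps. This determines the first $k$ steps. Given $\tau$, its pair is $\mathrm{RR}_{n\epsilon_0}\otimes\mathrm{RR}_{\epsilon_0}^{\otimes(k-\tau)_+}$.

**Summary.** The query is worth exactly $\tau$ units of budget. The accountant can sample $\tau$ without seeing the data or the answer. We now turn this observation into a general method.

## 4 Main results

### 4.1 Random prices and fully adaptive composition

A *currency* is a family of pairs $\Gamma_b$, indexed by budgets $b\ge0$, with $\Gamma_0$ trivial. Budgets may be numbers, vectors or functions, ordered pointwise.

**Definition 3** (Price). A finite random budget $\tau\ge0$ is a *valid price* of $A$ if, for all $b$ and $\alpha$,
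$$\mathbb E\big[H_\alpha(A\otimes\Gamma_{b-\tau});\ \tau\le b\big]+\Pr[\tau\not\le b]\,(1-\alpha)_+\ \le\ H_\alpha(\Gamma_b).\tag{V}$$
For numerical budgets, a valid price is *exact* if also, for all $b$ and $\alpha$,
$$H_\alpha(\Gamma_b)\ \le\ \mathbb E\,H_\alpha\big(A\otimes\Gamma_{(b-\tau)_+}\big).\tag{E}$$
A *Gaussian price* is a price in the currency $\Gamma_b=G_b$.

Section 3 proves that the ruin time is an exact price of $\mathrm{RR}_{n\epsilon_0}$ in the currency $\Gamma_k=\mathrm{RR}_{\epsilon_0}^{\otimes k}$.

> **Algorithm 1: Random price filter**
>
> **Input:** a dataset $D$ and a budget $b$. For $t=1,2,\dots$:
> 1. The analyst, knowing the history, submits a mechanism $\mathcal M_t$ with a dominating pair $A_t$.
> 2. Draw a price $\tau_t$ for $A_t$ with fresh coins, and publish it.
> 3. If $\tau_t\le b$, release $\mathcal M_t(D)$ and set $b\leftarrow b-\tau_t$. Otherwise refuse and halt.

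The analyst cannot withdraw a query after seeing its price. Fix neighbors $D\simeq D'$. Let $T$ be the pair of laws of the transcript, which includes the analyst's coins, the queries, the prices and the answers. Let $T^+$ be the same pair when the refused query is answered too. Call the analyst *tight* if $(\mathcal M_t(D),\mathcal M_t(D'))\equiv A_t$ after every history.

**Theorem 4** (Fully adaptive composition). Run Algorithm 1 with initial budget $b$.

(i) If the prices are valid, then $T\preceq\Gamma_b$ for every analyst.

(ii) If the prices are exact, the analyst is tight, and a refusal occurs almost surely on $D$, then $\Gamma_b\preceq T^+$.

The number of rounds need not be bounded. All proofs are in the appendices.

### 4.2 Exact prices from the characteristic function

The basic mechanisms have exact Gaussian prices, which can be read off from the zeros of their $\phi$-functions.

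| Pair | $h_A(\frac12+y)$ | Zeros $y=\pm it_j$, $j\ge1$ | $\kappa(A)$ |
|---|---|---|---|
| $\mathrm{RR}_\epsilon$ | $\dfrac{\cosh\epsilon y}{\cosh(\epsilon/2)}$ | $\epsilon t_j=(j-\frac12)\pi$ | $2\epsilon\tanh\frac\epsilon2$ |
| Laplace | $e^{-\epsilon/2}\Big(\cosh\epsilon y+\dfrac{\sinh\epsilon y}{2y}\Big)$ | $\epsilon t_j+\arctan2t_j=j\pi$ | $2(\epsilon-1+e^{-\epsilon})$ |
| Logistic | $\dfrac{\sinh\epsilon y}{2y\sinh(\epsilon/2)}$ | $\epsilon t_j=j\pi$ | $2\epsilon\coth\frac\epsilon2-4$ |

*Table 2: Basic pairs. The last two compare unit-scale noise with its shift by $\epsilon$. The logistic pair tightly dominates the class of $\epsilon$-bounded-range mechanisms, which includes the exponential mechanism (Ganev et al., 2026, Theorem 3.1).*

**Theorem 5** (Exact prices). Let $\xi_1,\xi_2,\dots$ be independent standard exponential variables. Each pair $A$ in Table 2 has the exact Gaussian price
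$$\tau=\sum_{j\ge1}\frac{2\,\xi_j}{t_j^2+1/4},\qquad\text{for which}\qquad\mathbb E e^{-s\tau}=\frac1{h_A(z)},\quad\mathbb E\tau=\kappa(A).$$
The Gaussian pair $G_c$ has the constant exact price $c$.

For $\mathrm{RR}_\epsilon$ the series has the law of $4\epsilon^2\,\mathrm{PG}(1,\epsilon)$, for which Polson et al. (2013) give an exact sampler. Theorems 4 and 5 together give our main result.

**Corollary 6** (Exactly Gaussian up to one query). Let the analyst choose pure DP, Laplace, logistic, bounded-range and Gaussian queries, with arbitrary adaptive parameters. Run Algorithm 1 with budget $\mu^2$ and the prices of Theorem 5. Then the interaction is $\mu$-GDP. If the analyst is tight and is almost surely refused at some point, then for all $\epsilon\in\mathbb R$,
$$H_{e^\epsilon}(T)\ \le\ \Phi\Big(\frac\mu2-\frac\epsilon\mu\Big)-e^\epsilon\,\Phi\Big(-\frac\mu2-\frac\epsilon\mu\Big)\ \le\ H_{e^\epsilon}(T^+),$$
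where $\Phi$ is the standard normal CDF.

Nothing is assumed about the size or the number of the queries. The bounds hold at every point of the privacy curve, including arbitrarily small $\delta$.

Approximate DP is covered by a second account. An $(\epsilon,\delta)$-DP query is dominated by $\mathrm{RR}_\epsilon\otimes F_\delta$, where $F_\delta$ reveals the hypothesis with probability $\delta$ (Kairouz et al., 2015). The quantity $-\log(1-\delta)$ adds under products of such pairs. Tensoring (V) with $F_{1-e^{-c}}$ shows that $(\tau,-\log(1-\delta))$ is a valid price in the currency $\Gamma_{(b,c)}=G_b\otimes F_{1-e^{-c}}$.

We next compare with arbitrary filters. A competitor may use the whole public history and its own coins, but has no other access to the data. Let $N$ be the number of answered queries.

**Theorem 7** (Optimality). Suppose the declared pairs are among those of Theorem 5. Every filter that guarantees $\mu$-GDP satisfies, against every tight analyst,
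$$\mathbb E_D\sum_{t\le N}\kappa(A_t)\le\mu^2 .$$
Algorithm 1 satisfies, against every analyst who is almost surely refused,
$$\mathbb E_D\sum_{t\le N+1}\kappa(A_t)>\mu^2 .$$
In particular, when one nontrivial tight query is repeated, every filter has $\mathbb E_DN\le\mu^2/\kappa(A)$, while Algorithm 1 has $\mathbb E N>\mu^2/\kappa(A)-1$.

The form of our prices is forced.

**Theorem 8** (Uniqueness). Let $A$ be any pair. Every valid Gaussian price of $A$ has mean at least $\kappa(A)$, and every exact one has mean $\kappa(A)$. If a valid Gaussian price $\tau$ has mean $\kappa(A)$, then $A$ is symmetric and
$$h_A(z)\,\mathbb E e^{-s\tau}=1$$
for all $z\in(0,1)$ sufficiently close to $0$ or $1$. This determines the law of $\tau$. In particular, such a price is deterministic only if $A$ is equivalent to a Gaussian pair.

### 4.3 Prices for arbitrary mechanisms

The Poisson-subsampled Gaussian pair is not symmetric, so by Theorem 8 it has no exact Gaussian price. For such mechanisms we take the budget to be a function.

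Let $\mathcal B$ be the set of functions $\lambda e_R$, where $\lambda\ge0$ and $R$ is a pair. For $\beta=\lambda e_R$, let $\Pi(\beta)$ be the public mixture of $R^{\otimes n}$ over $n\sim\mathrm{Poisson}(\lambda)$. By (1),
$$h_{\Pi(\beta)}(z)=e^{\lambda(h_R(z)-1)}=\exp\Big(z(z-1)\int_0^\infty\beta(\alpha)\,\alpha^{z-2}d\alpha\Big).\tag{2}$$
Hence $\Pi(\beta)$ depends only on $\beta$, up to $\equiv$. Its privacy curve can be computed by Fourier inversion.

**Theorem 9** (Privacy profiles add). Fix $\beta\in\mathcal B$, and let the analyst declare arbitrary pairs $A_t$. Draw independent standard exponentials $\xi_t$, and answer as long as
$$\sum_{i\le t}\xi_i\,e_{A_i}(\alpha)\le\beta(\alpha)\quad\text{for all }\alpha\ge0.$$

(i) For every analyst, $T\preceq\Pi(\beta)$.

(ii) If $\beta=\lambda e_R$, a tight analyst who repeats $R$ obtains $T\equiv\Pi(\beta)$.

(iii) For $\gamma,\beta\in\mathcal B$, we have $\Pi(c\gamma)\preceq\Pi(c\beta)$ for all $c>0$ if and only if $\gamma\le\beta$ pointwise.

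Part (iii) says that pointwise comparison is the most permissive comparison of these budgets that is sound at every scale. The theorem needs no moments, and it allows infinite privacy loss.

## 5 Comparison with deterministic accounting

**Pure DP.** Take $\mu=1$ and repeated $0.1$-DP queries. The GDP filter answers 63 of them. Algorithm 1 answers more than 99.08 in expectation, and no filter can exceed 100.09.

Evaluating $h$ at $z=1/2$ shows that a deterministic number $k$ of randomized responses can be $\mu$-GDP only if $8k\log\cosh(\epsilon/2)\le\mu^2$. This is the asymptotic rate of the residue filter of Regehr et al. (2026). Our mean price $2\epsilon\tanh(\epsilon/2)$ is strictly smaller than $8\log\cosh(\epsilon/2)$. The ratio tends to $1/2$ for large $\epsilon$ and to $1$ for small $\epsilon$. For small queries, the advantage over the residue filter therefore lies in exactness and simplicity, not in the leading constant.

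**Subsampled Gaussians.** Let $R$ be the removal pair of one step of DP-SGD (Zhu et al., 2022, Theorem 11), and put $\beta=ke_R$. The guarantee of Theorem 9 is then that of the ordinary lossless accountant, averaged over a $\mathrm{Poisson}(k)$ number of steps. It remains valid when sampling rates and noise levels are chosen adaptively. Reversing the pair gives the guarantee for addition.

This filter is not optimal for every analyst. Lowering the sampling rate lowers $e_A(1)$ linearly, while the Rényi cost falls roughly quadratically. A Rényi filter can thus be better for steps much smaller than those in the budget.

**Removing the coins.** Random prices make the stopping time random, with fluctuations of order $\sqrt k$ over $k$ equal queries. They also imply a bound for deterministic stopping. Its error is multiplicative, so it remains useful at small $\delta$.

**Corollary 10.** Consider a fully adaptive interaction, run without a filter, whose declared pairs are among those of Theorem 5. Suppose that $\sum_t\kappa(A_t)\le v$ and $\kappa(A_t)\le\bar\kappa$ on every path. Then its transcript pair $T$ satisfies, for all $\eta>0$ and $\alpha\ge0$,
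$$H_\alpha(T)\le\Big(1+\frac{v\bar\kappa}{\eta^2}\Big)H_\alpha(G_{v+\eta}).$$

## 6 Conclusion

With a fixed schedule, lossless accounting multiplies $\phi$-functions. Under full adaptivity one needs to divide the budget by them, and random prices make that division possible. For the basic symmetric mechanisms, the result is an exactly Gaussian guarantee with at most one query of slack. For all other mechanisms, it is a valid additive rule for privacy profiles.

Two questions are not settled here.

- No bounded-range mechanism attains the logistic pair, so only the upper bound in Corollary 6 applies to the exponential mechanism. What is the least mean of a price that is valid for all $\epsilon$-bounded-range pairs?
- Is there a currency that gives quadratic credit to small subsampled steps and retains the tightness of Theorem 9(ii)?

## References

- Y.-W. Chen, A. Pandey, J. Awan. Optimal conversion from zero-concentrated to Gaussian differential privacy. arXiv:2611.01218, 2026.
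- B. de Meyer, B. Roynette, P. Vallois, M. Yor. On independent times and positions for Brownian motions. *Rev. Mat. Iberoamericana*, 2002.
- J. Dong, A. Roth, W. Su. Gaussian differential privacy. *JRSS B*, 2022.
- V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. *NeurIPS*, 2021.
- G. Ganev, V. Doroshenko, A. Ganesh, J. F. Gomez, R. McKenna, B. Kulynych. Tight end-to-end accounting for differentially private synthetic data. arXiv:2610.17249, 2026.
- P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. *ICML*, 2015.
- A. Koskela, M. Tobaben, A. Honkela. Individual privacy accounting with Gaussian differential privacy. *ICLR*, 2023.
- L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.
- J. Liu, K. Talwar. Private selection from private candidates. *STOC*, 2019.
- E. Lukacs. Contributions to a problem of D. van Dantzig. *Theory Probab. Appl.*, 1968.
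- A. Pandey, A. Maleki, S. Kulkarni. Infinitely divisible privacy and beyond I. Preprint, 2025.
- N. Papernot, T. Steinke. Hyperparameter tuning with Rényi differential privacy. *ICLR*, 2022.
- J. Pitman. One-dimensional Brownian motion and the three-dimensional Bessel process. *Adv. Appl. Probab.*, 1975.
- N. Polson, J. Scott, J. Windle. Bayesian inference for logistic models using Pólya–Gamma latent variables. *JASA*, 2013.
- M. Regehr, B. Hu, E. Leeman, P. Manurangsi, P. Tholoniat, M. Lécuyer. Privacy filters are captured by residues. arXiv:2602.15815, 2026.
- R. Rogers, A. Roth, J. Ullman, S. Vadhan. Privacy odometers and filters: pay-as-you-go composition. *NeurIPS*, 2016.
- S. Samuels. The classical ruin problem with equal initial fortunes. *Math. Magazine*, 1975.
- A. Smith, A. Thakurta. Fully adaptive composition for Gaussian differential privacy. Preprint, 2022.
- S. Taylor, P. Vippathalla, J. Coon. Realisation-level privacy filtering. arXiv:2604.08630, 2026.
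- L. Tran, A. Koskela, O. Räisä, A. Honkela. $f$-differential privacy filters: validity and approximate solutions. arXiv:2602.06756, 2026.
- J. Whitehouse, A. Ramdas, R. Rogers, Z. S. Wu. Fully adaptive composition in differential privacy. *ICML*, 2023.
- Y. Zhu, J. Dong, Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. *AISTATS*, 2022. arXiv:2106.08567.

## A Composition of random prices

**Proof of Lemma 2.** Let $p,q$ be the densities of $A'$. The joint pair has hockey-stick divergence
$$\int_{p>0}p(o)\,H_{\alpha q(o)/p(o)}(C_o).$$
Replacing each $C_o$ by $B$ compares it with $A'\otimes B$. The same formula, with the factors exchanged, compares $A'\otimes B$ with $A\otimes B$. Both steps work in either direction. The bound on $d$ follows from the formula because $\int p=1$. ∎

**Proof of Theorem 4.** (i) We first treat interactions of at most $n$ rounds, by induction on $n$, for all budgets and analysts at once. If no query is asked, the pair is trivial and the claim holds.

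Otherwise, condition on the coins that select the first query, and let $A$ be its declared pair. Condition also on its price $\tau$. Neither depends on the data. If $\tau\not\le b$, the conditional pair is trivial. If $\tau\le b$, then after any first answer the rest is an interaction of at most $n-1$ rounds with budget $b-\tau$. By induction and Lemma 2, the conditional pair is $\preceq A\otimes\Gamma_{b-\tau}$. Averaging over $\tau$ and using (V) completes the induction.

For an unbounded interaction, take densities with respect to the average of the two transcript laws. The densities of the first $n$ rounds are bounded martingales, so they converge in $L^1$. Hence $H_\alpha(T)$ is the limit of the truncated divergences.

(ii) Let $U_n$ be the pair of the following experiment. Run at most $n$ rounds, answering the refused query if there is one. If there is no refusal, append a sample from $\Gamma_{b'}$, where $b'$ is the remaining budget.

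We claim that $U_n\succeq\Gamma_b$. This is an equality if no query is asked. Otherwise condition as in (i). If $\tau\le b$, then tightness, induction and the reversed Lemma 2 show that the conditional pair is $\succeq A\otimes\Gamma_{b-\tau}$. If $\tau>b$, it is equivalent to $A\otimes\Gamma_0$. Averaging and using (E) proves the claim.

The experiments $U_n$ and $T^+$ coincide on the event of a refusal within $n$ rounds. Therefore
$$H_\alpha(\Gamma_b)\le H_\alpha(U_n)\le H_\alpha(T^+)+\Pr\nolimits_D[\text{no refusal within }n\text{ rounds}].$$
The last term tends to zero. ∎

## B Exact prices of the basic mechanisms

### B.1 A criterion

Put $K(x)=e^{-|x|/2}$ and $w_A(x)=e^{-x/2}e_A(e^x)$. With $u=\log(p/q)$ we have $e^{-x/2}\min(p,e^xq)=\sqrt{pq}\,K(x-u)$. Hence
$$w_A=K-K*m_A,\qquad w_{A\otimes B}=w_A+m_A*w_B .$$
Given a candidate price $\tau$, define
$$W(b,x)=w_{G_b}(x)-\mathbb E\,\big(m_A*w_{G_{(b-\tau)_+}}\big)(x).$$
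Since $w_{G_0}=0$, conditions (V) and (E) are respectively the left and right inequalities in
$$\Pr[\tau\le b]\,w_A(x)\ \le\ W(b,x)\ \le\ w_A(x)\qquad(b\ge0,\ x\in\mathbb R).\tag{3}$$

**Lemma 11.** Let $A$ be a symmetric pair of mutually absolutely continuous distributions, and let $\epsilon\in(0,\infty)$ be the largest point of the support of $m_A$. For $x\ge0$ put
$$S_x(y)=\int_{u>x}\frac{\sinh(y(u-x))}{y}\,m_A(du).$$
Suppose that the zeros of $h_A(\frac12+y)$ are $\pm it_j$, $j\ge1$. Suppose that for each $x\in[0,\epsilon)$ the zeros of $S_x$ are $\pm it_j'$, with $t_j'\ge t_j>0$. Zeros are listed with multiplicity. Then $\tau=\sum_j2\xi_j/(t_j^2+\frac14)$ is an exact Gaussian price of $A$, and $\mathbb Ee^{-s\tau}=1/h_A(z)$.

*Proof.* Both $h_A(\frac12+y)$ and $S_x(y)$ are even entire functions of exponential type. As functions of $y^2$ they have order at most $1/2$. By Hadamard's theorem, each is a constant times the product over its zeros. At $y=1/2$ their values are $1$ and
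$$S_x(\tfrac12)=\int_{u>x}\big(e^{(u-x)/2}-e^{(x-u)/2}\big)\,m_A(du)=w_A(x).$$
Put $\lambda_j=(t_j^2+\frac14)/2$ and $\lambda'_j=(t_j'^2+\frac14)/2$. Then $\sum_j1/\lambda_j<\infty$ and
$$h_A(z)=\prod_j\Big(1+\frac s{\lambda_j}\Big),\qquad S_x(y)=w_A(x)\prod_j\Big(1+\frac s{\lambda'_j}\Big).\tag{4}$$
The first product gives $\mathbb Ee^{-s\tau}=1/h_A(z)$.

Next we compute the Laplace transform of $W$ in $b$. The measure $m_{G_r}$ has density $g_r(x)=(2\pi r)^{-1/2}e^{-r/8-x^2/(2r)}$, whose Fourier transform is $e^{-r(t^2+1/4)/2}$. The Fourier transform of $K$ is $1/(t^2+\frac14)$. It follows that $w_{G_b}=\frac12\int_0^bg_r\,dr$. For $s>0$ and $y=\sqrt{2s+1/4}$, the standard formula $\int_0^\infty e^{-sr}g_r(x)\,dr=e^{-y|x|}/y$ then gives
$$s\int_0^\infty e^{-sb}\,w_{G_b}(x)\,db=\frac{e^{-y|x|}}{2y}.$$
Delaying $b$ by $\tau$ multiplies this transform by $1/h_A(z)$. Thus, for $x\ge0$,
$$s\int_0^\infty e^{-sb}\,W(b,x)\,db=\frac{\int\big(e^{y(u-x)}-e^{-y|u-x|}\big)\,m_A(du)}{2y\,h_A(z)}=\frac{S_x(y)}{h_A(z)}.\tag{5}$$

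If $x\ge\epsilon$, then $S_x=0$, so $W(\cdot,x)=0=w_A(x)$ and (3) holds. Let $0\le x<\epsilon$. We have
$$\frac{1+s/\lambda_j'}{1+s/\lambda_j}=\frac{\lambda_j}{\lambda_j'}+\Big(1-\frac{\lambda_j}{\lambda_j'}\Big)\frac1{1+s/\lambda_j}.$$
This is the Laplace transform of $I_j\xi_j/\lambda_j$, where the $I_j$ are independent Bernoulli variables of mean $1-\lambda_j/\lambda_j'$. Put $\sigma_x=\sum_jI_j\xi_j/\lambda_j$. By (4), the right side of (5) is $w_A(x)\,\mathbb Ee^{-s\sigma_x}$. Uniqueness of Laplace transforms and right-continuity in $b$ give
$$W(b,x)=w_A(x)\Pr[\sigma_x\le b].$$
Since $\sigma_x\le\tau$, both inequalities in (3) follow. The case $x<0$ follows because $W(b,\cdot)$ and $w_A$ are even. ∎

### B.2 Proof of Theorem 5

Fix $x\in[0,\epsilon)$ and put $a=\epsilon-x$. In each case we check that $t_j\le j\pi/\epsilon$ and $t_j'\ge j\pi/a$. Since $a\le\epsilon$, Lemma 11 then applies.

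**Randomized response.** Here $m_A=(\delta_\epsilon+\delta_{-\epsilon})/(2\cosh(\epsilon/2))$. This gives the entry in Table 2 and $S_x\propto\sinh(ay)/y$. So $t_j=(j-\frac12)\pi/\epsilon$ and $t_j'=j\pi/a$.

**Logistic.** Here $m_A$ has the constant density $1/(4\sinh(\epsilon/2))$ on $[-\epsilon,\epsilon]$. So $t_j=j\pi/\epsilon$ and $S_x\propto\sinh^2(ay/2)/y^2$. The numbers $t'_j$ are $2n\pi/a$ for $n\ge1$, each taken twice. Hence $t_j'\ge j\pi/a$.

**Laplace.** The loss equals $\pm\epsilon$ outside the interval between the two centers, and it is linear inside. Integrating $\sqrt{pq}$ over the three regions gives
$$m_A=e^{-\epsilon/2}\big(\tfrac12\delta_\epsilon+\tfrac12\delta_{-\epsilon}+\tfrac14\mathbf 1_{[-\epsilon,\epsilon]}\,du\big).$$
Put $\ell_c(y)=\cosh(cy)+\sinh(cy)/(2y)$. Then
$$h_A(\tfrac12+y)=e^{-\epsilon/2}\ell_\epsilon(y),\qquad S_x(y)=e^{-\epsilon/2}\,\frac{\sinh(ay/2)}y\,\ell_{a/2}(y).$$
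A zero of $\ell_c$ satisfies $e^{2cy}(1+2y)=1-2y$. Comparing absolute values forces $\operatorname{Re}y=0$. Moreover,
$$\ell_c(it)=\frac{\sqrt{1+4t^2}}{2t}\,\sin(ct+\arctan2t).$$
So the zeros are simple, and the $n$th positive one lies in $\big((n-\frac12)\pi/c,\ n\pi/c\big)$. This gives $t_j<j\pi/\epsilon$. The zeros of $S_x$ are $t'_{2n-1}\in\big((2n-1)\pi/a,\ 2n\pi/a\big)$ and $t'_{2n}=2n\pi/a$, as required.

In all three cases, differentiating (4) at $z=1$ gives $\mathbb E\tau=2h_A'(1)=2\,\mathrm{KL}(P\|Q)=\kappa(A)$. The claim for $G_c$ follows from $G_c\otimes G_{b-c}\equiv G_b$ when $c\le b$, and from $G_b\preceq G_c$ when $c>b$. ∎

## C Optimality, uniqueness and derandomization

**Proof of Theorem 7.** Given the public history, the decisions of the analyst and of the filter have the same conditional law on $D$ and $D'$. Only the answers contribute to the likelihood ratio. For a tight analyst, the chain rule and the symmetry of $A_t$ show that the first $n$ rounds have KL divergence
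$$\tfrac12\,\mathbb E_D\sum_{t\le\min(N,n)}\kappa(A_t).$$
Under $\mu$-GDP this is at most $\mu^2/2$. Let $n\to\infty$.

In Algorithm 1, both $A_t$ and the event $\{t\le N+1\}$ are determined before $\tau_t$ is drawn. By Tonelli's theorem,
$$\mathbb E_D\sum_{t\le N+1}\kappa(A_t)=\mathbb E_D\sum_{t\le N+1}\tau_t.$$
The last sum exceeds $\mu^2$ at a refusal. ∎

**Proof of Theorem 8.** Write $\kappa=\kappa(A)$. Let $M_b$ be the public mixture on the left side of (V), so that $M_b\preceq G_b$. The functional $\kappa(\cdot)$ is additive under products and averages over public mixtures. By (1) it is monotone under $\preceq$. Therefore
$$0\le\kappa(G_b)-\kappa(M_b)=\mathbb E\min(\tau,b)-\kappa\Pr[\tau\le b].\tag{6}$$
So $\kappa$ is finite, and letting $b\to\infty$ gives $\mathbb E\tau\ge\kappa$. In the same way, (E) gives $b\le\kappa+\mathbb E(b-\tau)_+$. This says that $\mathbb E\min(\tau,b)\le\kappa$, so an exact price has mean $\kappa$.

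Now suppose that $\tau$ is valid and $\mathbb E\tau=\kappa$. The case $\kappa=0$ is trivial, so assume $\kappa>0$. Put $\rho(b)=\mathbb E(\tau-b)_+=\kappa-\mathbb E\min(\tau,b)$. By (6),
$$\rho(b)\le\kappa\Pr[\tau>b]=-\kappa\rho'(b)\quad\text{for almost every }b.$$
Hence $\rho(b)\le\kappa e^{-b/\kappa}$, and $\Pr[\tau>b]\le\rho(b-1)=O(e^{-b/\kappa})$.

Let $0<z<1$. We have $e_{G_b}\ge e_{M_b}$ and $\alpha^{z-2}\le\alpha^{-1}+\alpha^{-2}$. So (1) and (6) give
$$0\le h_{M_b}(z)-e^{bs}\le\kappa(G_b)-\kappa(M_b)\le\kappa\Pr[\tau>b].$$
On the other hand,
$$h_{M_b}(z)=h_A(z)\,\mathbb E\big[e^{s(b-\tau)};\ \tau\le b\big]+\Pr[\tau>b].$$
Suppose $|s|<1/\kappa$. Multiply by $e^{-bs}$ and let $b\to\infty$. The tail terms vanish, and we obtain $h_A(z)\,\mathbb Ee^{-s\tau}=1$.

The moment generating function of $\tau$ is thus finite and known on an interval $(0,c)$, which determines the law of $\tau$. Since $s$ is unchanged by $z\mapsto1-z$, we have $h_A(z)=h_A(1-z)$ on an interval. By analyticity this holds on the whole strip, so $m_A$ is even. If $\tau$ is constant, then $h_A=e^{\kappa s}$ and $A\equiv G_\kappa$. ∎

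**Proof of Corollary 10.** Run Algorithm 1 with budget $v+\eta$ against the given analyst, who ignores the prices. We may generate the whole unfiltered transcript $\omega$ first, and then draw independent prices for its queries. Given $\omega$, their laws do not depend on the data.

Each price is a constant or a sum of independent exponentials, so its variance is at most its squared mean. The total price therefore has conditional mean at most $v$ and conditional variance at most $v\bar\kappa$. By Cantelli's inequality, the conditional probability $\pi(\omega)$ of no refusal is at least $\eta^2/(\eta^2+v\bar\kappa)$.

Let $p,q$ be the densities of $\omega$. Restrict the hockey-stick integral of the filtered transcript to the event of no refusal. Theorem 4(i) gives
$$H_\alpha(G_{v+\eta})\ge\int\pi\,(p-\alpha q)_+\ge\frac{\eta^2}{\eta^2+v\bar\kappa}\,H_\alpha(T).\qquad∎$$

## D Addition of privacy profiles

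We use Lemma 9 of Zhu et al. (2022): a function $H$ on $[0,\infty)$ is the hockey-stick divergence of some pair if and only if it is convex and nonincreasing, $H(0)=1$, and $H(\alpha)\ge(1-\alpha)_+$.

Let $\mathcal R$ be the set of bounded, nonnegative, Lipschitz functions on $[0,\infty)$ that vanish at $0$.

**Lemma 12.**

(a) $\mathcal B$ consists of the functions in $\mathcal R$ that are convex on $[0,1]$ and on $[1,\infty)$. In particular, it is a convex cone.

(b) For $\beta,\gamma\in\mathcal B$, we have $\Pi(\beta+\gamma)\equiv\Pi(\beta)\otimes\Pi(\gamma)$ and $d(\Pi(\beta),\Pi(\gamma))\le\|\beta-\gamma\|_\infty$. If $\gamma\le\beta$, then $\Pi(\gamma)\preceq\Pi(\beta)$.

(c) Each $r\in\mathcal R$ has a greatest minorant $\underline r$ in $\mathcal B$. The map $r\mapsto\underline r$ does not increase uniform distances.

*Proof.* (a) Every $e_A$ has the stated properties, because the slopes of $H_\alpha(A)$ lie in $[-1,0]$. Conversely, let $\beta$ have them, with Lipschitz constant $L$. For $\lambda>2L$, the function $(1-\alpha)_++\beta(\alpha)/\lambda$ is convex on both pieces, and its slope jumps upward at $1$. Being convex and bounded, it is nonincreasing. By the cited lemma, $\beta=\lambda e_R$ for some pair $R$.

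(b) The product rule follows from (2). By the proof of (a), we can write $\beta=\lambda e_R$ and $\gamma=\lambda e_{R'}$ with the same $\lambda$. Lemma 2 gives $d(R^{\otimes n},R'^{\otimes n})\le n\|\beta-\gamma\|_\infty/\lambda$. If $\gamma\le\beta$, it also gives $R'^{\otimes n}\preceq R^{\otimes n}$. Average over $n\sim\mathrm{Poisson}(\lambda)$.

(c) Take the lower convex envelopes of $r$ on $[0,1]$ and on $[1,\infty)$ separately. They are nonnegative and bounded. Let $L$ be a Lipschitz constant of $r$. On each piece, $r(1)-L|\alpha-1|$ is an affine minorant of $r$. So both envelopes equal $r(1)$ at $1$, and their slopes lie in $[0,L]$ and $[-L,0]$ respectively. They join to form an element of $\mathcal B$, which lies above every minorant in $\mathcal B$. Taking a convex envelope does not increase uniform distances. ∎

**Proof of Theorem 9.** (i) The remaining budget always lies in $\mathcal R$. Define the currency $\Gamma_r=\Pi(\underline r)$, so that $\Gamma_\beta=\Pi(\beta)$. By Theorem 4(i), it suffices to show that $\xi e_A$ is a valid price of $A$ when $\xi$ is a standard exponential.

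This is clear for trivial $A$. Otherwise fix $r\in\mathcal R$, and let $c^*<\infty$ be the largest $c$ with $ce_A\le r$. If $c^*=0$, the query is almost surely refused and (V) holds. So assume $c^*>0$, and put $r_c=r-ce_A$ for $0\le c\le c^*$.

Let $\eta=c^*/n$ and $0\le c\le c^*-\eta$. The function $\underline{r_{c+\eta}}+\eta e_A$ lies in $\mathcal B$ and is at most $r_c$. It is therefore at most $\underline{r_c}$. By Lemma 12(b),
$$\Gamma_{r_c}\succeq\Gamma_{r_{c+\eta}}\otimes\Pi(\eta e_A).$$
The pair $\Pi(\eta e_A)$ contains at least one copy of $A$ with probability $1-e^{-\eta}$. Discarding any further copies gives
$$H_\alpha(\Gamma_{r_c})\ge(1-e^{-\eta})\,H_\alpha(A\otimes\Gamma_{r_{c+\eta}})+e^{-\eta}H_\alpha(\Gamma_{r_{c+\eta}}).$$
Iterating $n$ times from $c=0$,
$$H_\alpha(\Gamma_r)\ge\sum_{j=1}^n\big(e^{-(j-1)\eta}-e^{-j\eta}\big)H_\alpha(A\otimes\Gamma_{r_{j\eta}})+e^{-c^*}(1-\alpha)_+.$$
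By Lemmas 2 and 12, the map $c\mapsto H_\alpha(A\otimes\Gamma_{r_c})$ is $1$-Lipschitz. Letting $n\to\infty$ yields
$$H_\alpha(\Gamma_r)\ge\int_0^{c^*}e^{-c}\,H_\alpha(A\otimes\Gamma_{r-ce_A})\,dc+e^{-c^*}(1-\alpha)_+,$$
which is (V).

(ii) We may assume that $R$ is nontrivial. Query $t$ is answered exactly when $\xi_1+\dots+\xi_t\le\lambda$. The number of answers is thus a public $\mathrm{Poisson}(\lambda)$ variable, and $T\equiv\Pi(\beta)$.

(iii) One direction is Lemma 12(b). For the other, the Poisson mixture gives $e_{\Pi(c\beta)}=c\beta+O(c^2)$ as $c\to0$, and likewise for $\gamma$. Divide by $c$ and let $c\to0$. ∎
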